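# Design-Based Cross-Validation Reverses the Ranking of Calibrated Small Area Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Small area estimators are often compared by scoring them against direct estimates from the same survey. The adjusted cross-validation score of Dong and Li (2026) detects heavily over-smoothed models, but carries a remainder that they bound and do not determine. We ask what the score measures when both candidates are well tuned, and show that it ranks them backwards. In a balanced design with $K$ folds, the expected score difference is asymptotically $1-2\rho$ times the difference in mean squared error, where $\rho\ge 1-1/K$. This holds for a fixed population and for Bayesian area-level models with arbitrary misspecified priors, provided that each model learns the variance of an unstructured effect and its structured part does not overfit. The main tool is a version of Stein's identity for cluster samples that is uniform over all priors. With $M$ areas and $n$ clusters per area, its error has order $\min\{1,\sqrt{\log M/n}\}$, and this order is attained. For latent Gaussian models we give a single-survey version valid for any $n$. Of two well-tuned models, the more accurate is the one farther from the direct estimates.

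## 1 Introduction

Small area estimation (SAE) uses models to stabilize survey estimates for places with few observations. An analyst usually has several such models and no census against which to check them. Dong and Li (2026) address this problem by splitting the households of each sampled cluster into folds. They derive an adjusted cross-validation (CV) score whose expected difference between two models equals the difference in mean squared error (MSE) plus a remainder $e_q$. A winner is declared only when the score difference exceeds a bound $t_q$ on that remainder.

Every conclusive aggregate comparison in their study involves a model that was deliberately over-smoothed. A more common choice is between two sensibly fitted models, one of which has better covariates. One might hope that the score still points the right way, so that a tighter bound would settle the comparison.

In this paper we show that it points the wrong way. For such models, $e_q$ is close to $-2$ times the MSE difference. The proof rests on two results. First, the design covariance between a posterior mean and a direct estimate is determined by the posterior variance, whatever the prior, up to an error whose worst-case order we find. Second, learning the variance of an unstructured effect calibrates the posterior even when the rest of the model is wrong.

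Section 2 gives an example and Section 3 reviews earlier work. Section 4 states the results, and Section 5 discusses their use and limits. Proofs are in the Appendix.

## 2 Motivating Example: Adding a Good Covariate

### 2.1 Survey Design

In each of $M$ areas, draw $n$ clusters and then $m$ households per cluster, with replacement at both stages. The outcome is bounded and has mean $\theta_i$ in area $i$. Its variance and intracluster correlation $r$ are the same in all areas. The households in each cluster are split at random into $K$ equal folds, leaving $m_A=m(K-1)/K$ for training.

### 2.2 Direct Estimation and CV Scores

Let $\hat\theta_i^{w,(k)}$ be the sample mean in fold $k$, and let $\bar\theta_i^w$ be the average over folds. Let $\hat\theta_i^{(-k)}$ be a model estimate computed without fold $k$. The naive score is $K^{-1}\sum_k(\hat\theta_i^{(-k)}-\hat\theta_i^{w,(k)})^2$. The adjusted score adds $2\hat c_i-\hat v_i$. Here $\hat v_i$ is the variance across folds of $\hat\theta_i^{w,(k)}$ and $\hat c_i$ is its covariance with $\hat\theta_i^{(-k)}$, both with divisor $K$.

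Write $y_i$ for the training direct estimate and $V_i=\operatorname{var}(y_i)$. When a fit is scored against another direct estimate $z_i$, put
$$\rho_i=\operatorname{cov}(y_i,z_i)/V_i .$$

**Proposition 1 (Targets of the two scores).** *The adjusted score equals $K^{-1}\sum_k(\hat\theta_i^{(-k)}-\bar\theta_i^w)^2$. Thus it uses $z_i=\bar\theta_i^w$, whereas the naive score uses $z_i=\hat\theta_i^{w,(k)}$. The corresponding coefficients are*
$$\rho^{\rm naive}=\frac{m_Ar}{1+(m_A-1)r},\qquad \rho^{\rm adj}=1-\frac{1-\rho^{\rm naive}}{K}.$$
*If clusters are split instead of households, then $\rho^{\rm naive}=0$ and $\rho^{\rm adj}=1-1/K$.*

### 2.3 Two Fay–Herriot Models

Take $m=25$ and $K=5$, as in Dong and Li's analysis of the Zambia survey, and suppose that $r=1/6$. Then $\rho^{\rm naive}=0.8$ and $\rho^{\rm adj}=0.96$. With $V$ the common value of $V_i$, let
$$\theta_i=\theta_0+\tfrac12\sqrt V\,(\sqrt{15}\,x_i+x_i'),$$
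where $(x_i,x_i')$ takes each value in $\{\pm1\}^2$ equally often. Fit two Fay and Herriot (1979) models by maximum likelihood. Model $\mathcal M_1$ has only an intercept, and $\mathcal M_2$ also includes $x_i$.

Fix $n$, let $M\to\infty$, and measure squared errors in units of $V$. By the law of large numbers, the estimated random effect variance tends to $\tau=4$ for $\mathcal M_1$ and to $\tau=1/4$ for $\mathcal M_2$. The weight on $y_i$ tends to $g=\tau/(1+\tau)$, so the average squared error tends to $g^2+(1-g)^2\tau=g$. The average product of the model's error with that of $z_i$ tends to $\rho g$. The score therefore tends to $\operatorname{var}(z_i)/V+(1-2\rho)g$.

| Limit in units of $V$ | $\mathcal M_1$ | $\mathcal M_2$ |
|---|---|---|
| Training MSE | 0.800 | **0.200** |
| Adjusted CV score | **0.224** | 0.776 |
| Naive CV score | **1.120** | 1.480 |

Both scores prefer the model with four times the error. The threshold $t_q$, computed with plug-in posterior variances, tends to $2.73$. It prevents a false declaration, but leaves the comparison inconclusive however many areas there are.

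## 3 Current Approaches to the Bias of CV Scores

Cross-validation is known to undersmooth when errors are positively correlated (Hart, 1991), and its bias is a covariance penalty (Efron, 2004; Rabinowicz and Rosset, 2022). The closest work to ours is Kawano, Li and Parker (2026). They observe that the adjusted score favors models that track the direct estimate. They correct it by approximating $\operatorname{cov}(\hat\theta_i,z_i)$ with $\rho_i$ times the posterior variance. They describe this approximation as exact for known variance parameters and valid to first order otherwise. For independently drawn clusters, we prove it for every prior and find its sharp worst-case error.

With Gaussian errors, the approximation is exact in expectation by Stein's (1981) identity, which Rivest and Belmonte (2000) used in SAE. Fathi et al. (2022) treat non-Gaussian errors through Stein kernels and zero-bias couplings, with bounds involving derivatives of the estimator. Estimates from a finite population are discrete and have no Stein kernel. Moreover, the derivatives of a posterior mean are not bounded uniformly over priors. We use monotonicity in place of smoothness.

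Agreement between average posterior variance and frequentist error is familiar for particular linear smoothers (Morris, 1983; Wahba, 1983; Nychka, 1988). Under normality, the discrepancy is governed by the Laplacian of the marginal density (Stein, 1981; Fourdrinier and Strawderman, 2003). A flat prior on a variance component makes that density superharmonic, and mixing preserves this property (George, 1986). Theorem 2 builds on these ideas. It gives a two-sided bound for any structured prior, under the penalised complexity (PC) hyperprior of Simpson et al. (2017). We know of no earlier statement of the resulting reversal.

## 4 Cross-Validating Calibrated Estimators

### 4.1 Setup and Notation

The vector $\theta$ is fixed, and $\mathbb E$ averages over the sample and the split. A model is fitted to direct estimates $y$ and scored against direct estimates $z$. Their design variances $V_i=\operatorname{var}(y_i)>0$ and coefficients $\rho_i$ may now vary by area.

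**Condition 1 (Independent clusters).** *For each area,*
$$V_i^{-1/2}(y_i-\theta_i,\;z_i-\theta_i)=\sum_{c=1}^{n_i}(\xi_{ic},\eta_{ic}).$$
*The pairs are independent over $(i,c)$, have mean zero, and satisfy $|\xi_{ic}|,|\eta_{ic}|\le b/\sqrt{n_i}$.*

This covers linear estimates from clusters drawn with replacement in strata nested within areas, when outcomes are bounded, weights are comparable, and $n_iV_i$ is bounded below. Put
$$n=\min_i n_i,\qquad \delta=\min\Big\{1,\sqrt{\log(2M)/n}\Big\}.$$

For weights $q_i>0$, let $\|v\|^2=\sum_iq_iv_i^2$, with inner product $\langle\cdot,\cdot\rangle$. We scale the weights so that $\sum_iq_iV_i=1$. All errors are then relative to the MSE of the direct estimator. Let $\kappa=M\max_iq_iV_i$. Constants $C$, and those in $O(\cdot)$, depend only on $b$ and $\kappa$.

A *model* is any prior on $\vartheta\in\mathbb R^M$, combined with the working likelihood $y_i\mid\vartheta\sim N(\vartheta_i,V_i)$, independently. Neither the prior nor the normality is assumed to be true. A star denotes the posterior. Define $\hat\theta=\mathbb E_*\vartheta$, $P_i=\operatorname{var}_*(\vartheta_i)$, and
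$$P=\sum_iq_iP_i,\qquad R=\|y-\hat\theta\|^2,\qquad D=R+P=\mathbb E_*\|y-\vartheta\|^2 .$$

The statistic $D$ is a weighted posterior mean deviance (Spiegelhalter et al., 2002), available from one fit. We call a model *calibrated* when $D$ is close to $1$, so that it attributes the right amount of error to the direct estimates.

Finally, let $L=\|\hat\theta-\theta\|^2$, $\mathrm{MSE}=\mathbb EL$ and $\mathrm{score}=\|\hat\theta-z\|^2$. Averaging over exchangeable folds does not change the expected score. The MSE is the training MSE when $y$ comes from a training set, and the full-sample MSE when $y$ comes from the whole survey.

### 4.2 The Expected Score for an Arbitrary Prior

**Theorem 1 (Stein's identity under the design).** *Assume Condition 1. For every prior, with $\delta_D=\delta\{1+(\mathbb ED^2)^{1/2}\}$,*
$$\sum_iq_i\,\big|\operatorname{cov}(\hat\theta_i,z_i)-\rho_i\,\mathbb EP_i\big|\le C\delta_D. \tag{1}$$
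*Consequently, for some $\bar\rho$ between $\min_i\rho_i$ and $\max_i\rho_i$,*
$$\mathrm{MSE}=\mathbb EP+(\mathbb ED-1)+O(\delta_D), \tag{2}$$
$$\mathbb E\,\mathrm{score}=\mathbb E\|z-\theta\|^2+(1-2\bar\rho)\,\mathrm{MSE}+2\bar\rho\,(\mathbb ED-1)+O(\delta_D). \tag{3}$$
*The constants here depend only on $b$.*

Equation (3) separates accuracy from calibration. The adjusted score penalizes $D>1$, which is how it detects over-smoothing. At a given value of $\mathbb ED$, it rewards a larger MSE.

### 4.3 Calibration by an Unstructured Effect

**Condition 2 (Learned unstructured effect).** *The prior has the form $\vartheta=\mu+u$. The structured part $\mu$ has an arbitrary distribution $\Pi_0$ and is independent of $(u,\tau)$. Given $\tau$, the $u_i$ are independent $N(0,\tau Mq_iV_i^2)$. The hyperprior of $\sqrt\tau$ is exponential with rate $0<\lambda\le M^{1/4}$.*

When $q_i\propto V_i^{-2}$, this is the usual i.i.d. effect with a PC prior. That case includes equal weights in a balanced design. A $PC(U,\alpha)$ prior corresponds to $\lambda=\sqrt{V_H}\log(1/\alpha)/U$, where $V_H$ is the harmonic mean of the $V_i$. For standard errors of $0.2$, the default $PC(1,0.01)$ gives $\lambda=0.92$. The over-smoothing choice $PC(0.01,0.01)$ gives $\lambda=92$.

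Let $D_0$ be the value of $D$ under the prior $\Pi_0$ alone, and define
$$\beta=\mathbb E\big[(1-D_0)_+\,{\Pr}_*(\tau\le M^{-1/2})\big].$$
This is small unless the structured part overfits on its own and the posterior of $\tau$ also collapses toward zero.

**Theorem 2 (Self-calibration).** *Under Condition 2, for every $\Pi_0$ and every data vector $y$,*
$$-(1-D_0)_+\,{\Pr}_*(\tau\le M^{-1/2})-\frac{C}{\sqrt M}\;\le\; D-1\;\le\;\frac{C}{\sqrt M}. \tag{4}$$
*If Condition 1 also holds and $\Pi_0$ is supported on a union of $N$ linear subspaces of dimension at most $p$, then for every $\theta$,*
$$\beta\le C\Big(\frac1{\sqrt M}+\frac{p+\log N}{M}\Big). \tag{5}$$

Bound (5) covers regression with any prior on the coefficients, Bayesian variable selection, and regression trees of limited size. For a spatial effect of full rank, $\beta$ is small whenever the posterior of $\tau$ stays away from zero.

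*Remark 1.* The role of the weights is visible in a plug-in Fay–Herriot fit with mean $\mu$ and variance $\sigma^2$, for which
$$D-1=\sum_iq_iV_i^2\,\frac{(y_i-\mu_i)^2-(V_i+\sigma^2)}{(V_i+\sigma^2)^2}.$$
The likelihood equation for $\sigma^2$ sets the same sum to zero without the factors $q_iV_i^2$.

### 4.4 Reversal of the Ranking

**Theorem 3 (Reversal).** *Assume Condition 1, and let $\mathcal M_1$ and $\mathcal M_2$ satisfy Condition 2. Put $\varepsilon=\delta+M^{-1/2}+\beta^{\mathcal M_1}+\beta^{\mathcal M_2}$. Each model satisfies*
$$\mathrm{MSE}=\mathbb EP+O(\varepsilon)=1-\mathbb ER+O(\varepsilon). \tag{6}$$
*If $\rho_i=\rho$ for all $i$, then*
$$\mathbb E\big(\mathrm{score}^{\mathcal M_1}-\mathrm{score}^{\mathcal M_2}\big)=(1-2\rho)\big(\mathrm{MSE}^{\mathcal M_1}-\mathrm{MSE}^{\mathcal M_2}\big)+O(\varepsilon). \tag{7}$$
*If the $\rho_i$ are only known to lie in $[1-1/K,1]$, the left side of (7) is at most*
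$$\mathrm{MSE}^{\mathcal M_2}-(1-2/K)\,\mathrm{MSE}^{\mathcal M_1}+C\varepsilon .$$

For the design of Section 2, Proposition 1 gives the following slopes.

| Split | Score | Slope $1-2\rho$ | Ranking |
|---|---|---|---|
| Households | Adjusted | between $-1$ and $-(1-2/K)$ | reversed if $K\ge3$ or $r>0$ |
| Households | Naive | $\dfrac{1-(m_A+1)r}{1+(m_A-1)r}$ | reversed exactly when $r>1/(m_A+1)$ |
| Clusters | Adjusted | $-(1-2/K)$ | reversed if $K\ge3$, tied if $K=2$ |
| Clusters | Naive | $1$ | correct |

With 25 households per cluster and five folds, even the naive household score is reversed once $r>1/21$.

*Remark 2.* Write $\Delta$ for the MSE difference. By (7), the remainder of Dong and Li is $e_q=-2\rho\Delta+O(\varepsilon)$. For $\rho\ge1/2$, any valid bound on $|e_q|$ therefore exceeds the absolute expected score difference by at least $|\Delta|-C\varepsilon$. Tightening the threshold cannot repair the comparison.

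*Remark 3.* Apply (6) to the full sample. Of two calibrated models whose MSEs differ by more than $C\varepsilon$, the better one is, on average, farther from the direct estimates. This comparison needs no refitting and has no training-sample gap.

### 4.5 The Number of Clusters Required

The factor $\log M$ cannot be removed, even for calibrated models.

**Theorem 4 (Sharpness).** *There are absolute constants $c,C_0>0$ with the following property. For every $n$ and every even $M\ge C_0n$, there are a design satisfying Condition 1 with $b=\kappa=1$ and $z=y$, and a model satisfying Condition 2 with $\beta=O(M^{-1/2})$, such that*
$$\sum_iq_i\{\mathbb EP_i-\operatorname{cov}(\hat\theta_i,y_i)\}\ge c\delta,\qquad \mathrm{MSE}\le1-\mathbb ER-c\delta .$$

Thus, when $M\ge C_0n$, the errors in (1) and (6) vanish uniformly over such models if and only if $n/\log M\to\infty$. The model in the proof expects one outlying area. Its posterior splits when two direct estimates tie for the maximum.

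### 4.6 A Single Survey with Few Clusters

For latent Gaussian models, the decomposition holds for the realized loss and any $n$.

**Condition 3 (Latent Gaussian model).** *Given a hyperparameter $\psi$ with any hyperprior, $\vartheta\sim N(0,\Sigma_\psi)$. Put $\mathbf V=\operatorname{diag}(V_i)$, $T^2=M^{-1}\sum_i\theta_i^2/V_i$, and*
$$Q_\psi=(I+\mathbf V^{-1/2}\Sigma_\psi\mathbf V^{-1/2})^{-1}.$$
*Every $Q_\psi$ is within $M^{-1/2}/(1+T)$, in operator norm, of one of $J$ fixed members of this family, where $2\le J\le e^M$.*

Families of the form $\Sigma_\psi=\Sigma_0+\psi_1I+\psi_2\Sigma_1$, with $\psi_1,\psi_2\ge0$ and fixed covariance matrices $\Sigma_0,\Sigma_1$, can be covered with
$$\log J\le C\log\{2M(1+T)\max_iV_i/\min_iV_i\}. \tag{8}$$
They include the BYM2 model (Riebler et al., 2016) on any graph, with centered Gaussian regression coefficients.

Let $\Omega=\sum_iq_i\operatorname{var}_*\{\mathbb E_*(\vartheta_i\mid\psi)\}$ be the part of $P$ due to hyperparameter uncertainty. It is computable from the fit. Put $D^\circ=D-\Omega$.

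**Theorem 5 (Realized scores).** *Assume Conditions 1 and 3, with $\rho_i=\rho$, and let $\gamma=\sqrt{\log J/M}$. Then*
$$L=1-R+2(D^\circ-1)+Z_1,$$
$$\mathrm{score}=\|z-\theta\|^2+(1-2\rho)L+2\rho(D^\circ-1)+Z_2,$$
*where $\mathbb E|Z_1|+\mathbb E|Z_2|\le C\gamma(1+\sqrt{\mathbb ED})$. If Condition 2 also holds, then*
$$\mathbb E|D^\circ-1|\le\beta+\mathbb E\Omega+CM^{-1/2},\qquad \mathbb E\Omega\le C(\delta+\gamma).$$

The reversal therefore occurs in the survey at hand. When $n$ is small, it requires in addition that $\Omega$ be small.

## 5 Discussion

The adjusted score can reject a model that is too rigid to fit the data. Among calibrated area-level models, it favors the less accurate one. In practice, $D$ should be reported for each candidate. By (2), Stein's criterion $R+2P-1$ estimates the full-sample MSE with bias $O(\delta_D)$ under any prior. Distance from the direct estimates indicates accuracy only when $D$ is near one, since an over-smoothed model is also far from them.

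The results have limits. They treat sampling variances as known and clusters as independent, and they measure loss on the scale of the fit. They do not cover the logit-transformed or beta-binomial fits in Dong and Li's application. Theorem 2 requires weights matched to the unstructured effect and a separate hyperprior for its variance. For other weights, or for the joint BYM2 hyperprior, Theorems 1 and 5 apply but calibration must be checked from the fit. Finally, our constants are not sharp enough for numerical guarantees at typical survey sizes, and we report no simulations.

## Appendix A: Proofs

Write $a_i=q_iV_i$ and $A=\operatorname{diag}(a_i)$, so that $\sum_ia_i=1$ and $a_i\le\kappa/M$. Let $\epsilon_i=\sum_c\xi_{ic}$ and $\eta_i=\sum_c\eta_{ic}$. Put $\tilde\theta=\mathbf V^{-1/2}\theta$ and $x=\mathbf V^{-1/2}y=\tilde\theta+\epsilon$. The Euclidean norm is $|\cdot|$.

By Hoeffding's lemma, $\mathbb Ee^{v^T\epsilon}\le e^{b^2|v|^2/2}$, and the same holds for $\eta$. In particular, $|\rho_i|\le b$ and
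$$\mathbb E\big|\|y-\theta\|^2-1\big|\le CM^{-1/2}. \tag{9}$$
For a matrix $B$ with $b\|B\|_{\rm op}<1$, introducing an independent standard normal vector $G$ gives
$$\mathbb Ee^{|B\epsilon|^2/2}=\mathbb Ee^{G^TB\epsilon}\le\det(I-b^2BB^T)^{-1/2}. \tag{10}$$
We also use the standard maximal inequality: the largest absolute value of $N$ sub-Gaussian variables with variance proxy $\sigma^2$ has $L^2$ norm at most $C\sigma\sqrt{\log 2N}$.

### A.1 Proof of Proposition 1

Expanding around $\bar\theta_i^w$ shows that the naive score equals
$$K^{-1}\sum_k(\hat\theta_i^{(-k)}-\bar\theta_i^w)^2+\hat v_i-2\hat c_i .$$
This proves the first claim.

Let $\sigma^2$ be the outcome variance. Given the clusters, the fold means are independent with a common mean. Their covariance is therefore $\sigma^2r/n$, while $V_i=\sigma^2\{r+(1-r)/m_A\}/n$. The ratio is $\rho^{\rm naive}$. When clusters are split, the fold means are independent. In both cases, $\bar\theta_i^w=(1-1/K)y_i+\hat\theta_i^{w,(k)}/K$ gives $\rho^{\rm adj}$. ∎

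### A.2 Proof of Theorem 1

A posterior variance can change abruptly with the data. The following lemma controls its variation by a monotone function.

**Lemma 1.** *Let $\nu_s(dw)\propto e^{sw}\nu(dw)$ be a probability measure for every real $s$. Put $g(s)=\int w\,d\nu_s$ and $H(s)=\int w^2d\nu_s$. Then $0\le g'\le H$. Moreover, there is a nondecreasing continuous function $\Phi$ with $|\Phi|\le2H$ and*
$$|g'(s)-g'(s')|\le|\Phi(s)-\Phi(s')| .$$

*Proof.* We have $g'=H-g^2$, the variance of $\nu_s$. The family is stochastically increasing in $s$. Hence $\Phi_+=\int w_+^2d\nu_s+g_+^2$ is a sum of two nondecreasing functions, and $\Phi_-=\int w_-^2d\nu_s+g_-^2$ is a sum of two nonincreasing functions. The function $g'$ is a signed sum of these four. Take $\Phi=\Phi_+-\Phi_-$, and note that $|\Phi|\le H+g^2\le2H$. ∎

We now resample one cluster at a time, as is usual in Stein's method (see Chatterjee, 2008). The remainders are summed in the same way as the influences of a monotone Boolean function (O'Donnell, 2014).

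*Proof of Theorem 1.* Fix $i$, condition on the other areas, and drop the subscript $i$. The posterior of $(\vartheta_i-\theta_i)/\sqrt{V_i}$ is $\nu_\epsilon$ for a family as in Lemma 1 that does not depend on the data of area $i$. Thus $g(\epsilon)=(\hat\theta_i-\theta_i)/\sqrt{V_i}$ and $g'(\epsilon)=P_i/V_i$. All expectations below are finite, because the errors are bounded and posterior moments are continuous in the data.

Let $(\xi_c',\eta_c')$ be independent copies of the cluster pairs, and put $\epsilon^c=\epsilon-\xi_c+\xi_c'$. By exchangeability, for continuous $F$,
$$\mathbb E\,\eta F(\epsilon)=\tfrac12\sum_c\mathbb E(\eta_c-\eta_c')\{F(\epsilon)-F(\epsilon^c)\}. \tag{11}$$
The same identity holds with $\epsilon,\xi_c$ in place of $\eta,\eta_c$.

By Lemma 1 and the mean value theorem,
$$\big|g(\epsilon)-g(\epsilon^c)-(\xi_c-\xi_c')g'(\epsilon)\big|\le(\xi_c-\xi_c')\{\Phi(\epsilon)-\Phi(\epsilon^c)\}.$$
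No absolute value is needed on the right, because $\Phi$ is nondecreasing. Insert this into (11) with $F=g$. After averaging over the copies, the main term is $\mathbb E\,Wg'(\epsilon)$, where
$$W=\tfrac12\sum_c(\xi_c\eta_c+\mathbb E\xi_c\eta_c),\qquad \mathbb EW=\rho .$$
Since $|\eta_c-\eta_c'|\le2b/\sqrt n$, the remainder has absolute value at most
$$\frac{b}{\sqrt n}\sum_c\mathbb E(\xi_c-\xi_c')\{\Phi(\epsilon)-\Phi(\epsilon^c)\}=\frac{2b}{\sqrt n}\,\mathbb E\,\epsilon\Phi(\epsilon)\le\frac{4b}{\sqrt n}\,\mathbb E|\epsilon|H(\epsilon).$$

Restore the subscripts and average over the other areas. The left side of (1) is at most
$$\mathbb E\Big[\Lambda\sum_ia_iH_i\Big],\qquad \Lambda=\max_i\big\{|W_i-\rho_i|+4b|\epsilon_i|/\sqrt n\big\}.$$
By Hoeffding's lemma, $W_i-\rho_i$ has variance proxy $b^4/(4n)$. Hence $(\mathbb E\Lambda^2)^{1/2}\le Cb^2\sqrt{\log(2M)/n}$. Also,
$$\sum_ia_iH_i=\mathbb E_*\|\vartheta-\theta\|^2\le2\|y-\theta\|^2+2D,$$
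and $\|y-\theta\|^2$ has $L^2$ norm at most $Cb^2$. The Cauchy–Schwarz inequality proves (1) when $\log(2M)\le n$. Otherwise, bounding the two terms of (1) separately gives $b(2+2\mathbb ED)^{1/2}+b\,\mathbb ED$, which suffices.

Finally,
$$L=R-\|y-\theta\|^2+2\langle\hat\theta-\theta,y-\theta\rangle,\qquad \mathrm{score}=L+\|z-\theta\|^2-2\langle\hat\theta-\theta,z-\theta\rangle. \tag{12}$$
The first identity and (1) with $z=y$ give $\mathrm{MSE}=\mathbb ER-1+2\mathbb EP+O(\delta_D)$, which is (2). Choose $\bar\rho$ in the stated range with $\sum_iq_i\rho_i\mathbb EP_i=\bar\rho\,\mathbb EP$. The second identity, together with (1) and (2), gives (3). ∎

### A.3 Proof of Theorem 2

Put $d_i=Ma_i\le\kappa$ and $\tilde\mu=\mathbf V^{-1/2}\mu$. Let $k_\tau$ be the density of $N(0,\operatorname{diag}(1+\tau d_i))$. The marginal density of $x$ given $\tau$ is $f_\tau=\int k_\tau(x-\tilde\mu)\,d\Pi_0$. These kernels have bounded derivatives, so we may differentiate under the integral.

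Let $D_\tau=\mathbb E_*(\|y-\vartheta\|^2\mid\tau)$, so that $D=\mathbb E_*D_\tau$. Differentiating the working likelihood twice, and using the heat equation $\partial_\tau f_\tau=\frac12\sum_id_i\partial_i^2f_\tau$, gives
$$D_\tau-1=\sum_ia_i\frac{\partial_i^2f_\tau}{f_\tau}=\frac2M\,\partial_\tau\log f_\tau . \tag{13}$$

*Step 1: $e^{2\kappa\tau}D_\tau$ is nondecreasing.* With $v=x-\tilde\mu$,
$$2\partial_\tau\log k_\tau=\sum_i\frac{d_iv_i^2}{(1+\tau d_i)^2}-\sum_i\frac{d_i}{1+\tau d_i}.$$
Since $\sum_id_i=M$, it follows that
$$\partial_\tau^2\log k_\tau\ge-\sum_i\frac{d_i^2v_i^2}{(1+\tau d_i)^3}\ge-\kappa(2\partial_\tau\log k_\tau+M).$$
Now $\partial_\tau^2\log f_\tau$ is the posterior mean of $\partial_\tau^2\log k_\tau$ given $\tau$, plus a variance. It is therefore at least $-\kappa MD_\tau$. By (13), $\partial_\tau D_\tau\ge-2\kappa D_\tau$.

*Step 2: away from zero.* Let $h(\tau)=\frac\lambda2\tau^{-1/2}e^{-\lambda\sqrt\tau}$ be the hyperprior density, and let $f=\int f_\tau h\,d\tau$. Put $\tau_0=M^{-1/2}$ and $\chi(\tau)=\min(\tau/\tau_0,1)$. Since $\lambda\sqrt{\tau_0}\le1$, differentiation gives $|(\chi h)'|\le h/\tau_0$. Also, $\chi h$ vanishes at $0$ and $\infty$, and $f_\tau$ is bounded. Integration by parts in (13) yields
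$$\big|\mathbb E_*[\chi(\tau)(D_\tau-1)]\big|=\frac2{Mf}\Big|\int(\chi h)'f_\tau\,d\tau\Big|\le2\tau_0 .$$

*Step 3: near zero.* The remaining weight $1-\chi$ lies between $0$ and $1\{\tau\le\tau_0\}$. For $\tau\le\tau_0$, Step 1 gives $D_\tau\ge\min(D_0,1)-2\kappa\tau_0$. Together with Step 2, this proves the lower bound in (4).

For the upper bound, fix $\tau\le\tau_0$ and put $w_\tau=(e^{-6\kappa\tau_0}D_\tau-1)_+$. If $w_\tau>0$, Step 1 gives $D_s\ge1+w_\tau$ for $s\in[\tau,3\tau_0]$. By (13), every $s\in[2\tau_0,3\tau_0]$ then satisfies
$$f_s\ge f_\tau e^{M\tau_0w_\tau/2}\ge f_\tau w_\tau/(2\tau_0).$$
Integrating over $s$ shows that $w_\tau f_\tau\le2\tau_0f/\int_{2\tau_0}^{3\tau_0}h$. Therefore
$$\mathbb E_*[w_\tau1\{\tau\le\tau_0\}]\le2\tau_0\frac{\int_0^{\tau_0}h}{\int_{2\tau_0}^{3\tau_0}h}\le\frac{2\tau_0e^{\sqrt3}}{\sqrt3-\sqrt2}\le36\tau_0 .$$
Since $D_\tau-1\le e^{6\kappa\tau_0}(1+w_\tau)-1$, the upper bound follows.

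*Step 4: proof of (5).* Standardize each of the $N$ subspaces, enlarge it by $\tilde\theta$, and multiply it by $A^{1/2}$. Let $\Gamma_l$ be the Euclidean projection onto the result, which has rank at most $p+1$. Every $\mu$ in the support of $\Pi_0$ satisfies
$$\|y-\mu\|^2=|A^{1/2}(\epsilon+\tilde\theta-\tilde\mu)|^2\ge\|y-\theta\|^2-\max_l|\Gamma_lA^{1/2}\epsilon|^2 .$$
The same lower bound therefore holds for $D_0$. By (10),
$$\mathbb E\exp\{M|\Gamma_lA^{1/2}\epsilon|^2/(4b^2\kappa)\}\le2^{(p+1)/2}.$$
Jensen's inequality bounds the expected maximum by $C(p+1+\log N)/M$. Combining this with (9) proves (5). ∎

### A.4 Proof of Theorem 3

By (4), each model has $D\le C$ and $\mathbb E|D-1|\le\beta+CM^{-1/2}$. Hence $\delta_D\le C\delta$. Equation (2) and $P=D-R$ give (6). Subtracting (3) for the two models gives (7). For the last claim, use $-1\le1-2\bar\rho\le-(1-2/K)$ for each model. ∎

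### A.5 Proof of Theorem 4

Let every cluster be homogeneous, with half of the clusters taking the value $1$ and half the value $0$. Then $\theta_i=1/2$, and household splitting gives $y_i=z_i=X_i/n$ with independent $X_i\sim\mathrm{Bin}(n,1/2)$. Thus $V=1/(4n)$ and $b=1$. Use equal weights.

Take $\lambda=1$ and $\mu=\theta+\sqrt{MV}e_j$, where $e_j$ is a coordinate vector and $j$ is uniform on $\{1,\dots,M\}$. By (5), with $p=1$ and $N=M$, we have $\beta=O(M^{-1/2})$.

*Step 1: reduction.* Put $\phi=1/(1+\tau)$. Given $(j,\tau)$, the posterior of $(\vartheta-\theta)/\sqrt V$ has mean $\epsilon+\phi(\sqrt Me_j-\epsilon)$ and covariance $(1-\phi)I$. Let $Y_i=\phi(\sqrt M1\{j=i\}-\epsilon_i)$ and $\Omega=M^{-1}\sum_i\operatorname{var}_*(Y_i)$. Then
$$P=1-\mathbb E_*\phi+\Omega,\qquad\langle\hat\theta-\theta,y-\theta\rangle=(1-\mathbb E_*\phi)\frac{|\epsilon|^2}M+\frac{\mathbb E_*(\phi\epsilon_j)}{\sqrt M}.$$
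By (9) and the maximal inequality,
$$\sum_iq_i\{\mathbb EP_i-\operatorname{cov}(\hat\theta_i,y_i)\}\ge\mathbb E\Omega-C\sqrt{\log(2M)/M}. \tag{14}$$

*Step 2: a tie makes $\Omega$ large.* Outside an event of probability $O(1/M)$, we have $|\epsilon|^2\le3M/2$ and $\max_i|\epsilon_i|\le\sqrt M/24$. Assume both bounds. Then $S_j=|\epsilon-\sqrt Me_j|^2\le3M$ for all $j$. The joint posterior of $(j,\tau)$ is proportional to
$$h(\tau)(1+\tau)^{-M/2}\exp\{-S_j/(2+2\tau)\}.$$
For $\tau\ge5$ and $M\ge8$, its logarithmic derivative in $\tau$ is at most $-2/(1+\tau)$. The density of $\phi$ given $j$ is therefore nondecreasing on $(0,1/6]$, which gives $\mathbb E_*(\phi\mid j)\ge1/12$. Hence
$$\mathbb E_*(Y_i\mid j=i)-\mathbb E_*(Y_i\mid j\ne i)\ge\sqrt M/12-|\epsilon_i|\ge\sqrt M/24 .$$

The probabilities $\pi_i={\Pr}_*(j=i)$ are ordered as the $\epsilon_i$, with equality at ties. If $\max_iX_i$ is attained twice, every $\pi_i$ is at most $1/2$. The law of total variance then gives
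$$\Omega\ge\sum_i\pi_i(1-\pi_i)/576\ge1/1152 .$$

*Step 3: probability of a tie.* The theorem of Montgomery-Smith (1990), applied to equal coefficients, gives an absolute $c_0>0$ such that
$$\Pr\big(X_1\ge n/2+c_0\min\{n,s\sqrt n\}\big)\ge c_0e^{-s^2/c_0}\quad\text{for all }s>0 .$$
Let $k$ be the largest integer with $\Pr(X_1\ge k)\ge2/M$. Taking $s^2=(c_0/2)\log M$ shows that $k\ge n/2+c_1n\delta$ for large $M$, with an absolute $c_1\in(0,1/2)$.

For $k\le l\le n$, the ratio of successive binomial probabilities is $(n-l)/(l+1)\le1-2c_1\delta$. With $w=\lceil1/(2c_1\delta)\rceil$, it follows that
$$\Pr(X_1>k+w)\le e^{-1}\Pr(X_1>k)\le2/(eM).$$
The maximum of $M/2$ of the $X_i$ therefore lies in $\{k,\dots,k+w\}$ with probability at least $1-2/e$. The maxima over the two halves of the areas are independent and identically distributed. By Cauchy–Schwarz, they are equal with probability at least $(1-2/e)^2/(w+1)\ge c_2\delta$.

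Thus $\mathbb E\Omega\ge c_3\delta-C/M$. When $M\ge C_0n$ with $C_0$ large, (14) proves the first claim. By (12),
$$\mathrm{MSE}+\mathbb ER=2\mathbb ED-1-2\sum_iq_i\{\mathbb EP_i-\operatorname{cov}(\hat\theta_i,y_i)\}.$$
The upper bound in (4) now gives the second claim, after increasing $C_0$. ∎

### A.6 Proof of Theorem 5 and Equation (8)

The next lemma adapts the decoupling proof of the Hanson–Wright inequality (Rudelson and Vershynin, 2013).

**Lemma 2.** *If $\|B\|_{\rm op}\le\kappa/M$ and $|s|\le M/C$, then*
$$\mathbb E\exp\{s(\eta^TB\epsilon-\mathbb E\eta^TB\epsilon)\}\le e^{Cs^2/M}.$$

*Proof.* By Cauchy–Schwarz, it suffices to treat the diagonal and off-diagonal parts separately. The diagonal part is a sum of $M$ independent centered subexponential variables with coefficients at most $\kappa/M$ in absolute value, so it satisfies the bound.

The off-diagonal part is the average of $4\eta_S^TB_S\epsilon_{S^c}$ over all subsets $S$ of areas, where $B_S$ is the $S\times S^c$ block of $B$. For fixed $S$, the two vectors are independent. Integrating over $\eta_S$ and applying (10) bounds the moment generating function by
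$$\det(I-16s^2b^4B_SB_S^T)^{-1/2}\le e^{Cs^2/M}.$$
Jensen's inequality completes the proof. ∎

*Proof of Theorem 5.* Given $\psi$, the posterior of $\mathbf V^{-1/2}\vartheta$ has mean $x-Q_\psi x$ and covariance $I-Q_\psi$. Put $P^\circ=P-\Omega$ and $F(Q)=\eta^TAQx-\rho\operatorname{tr}(AQ)$. Then
$$\langle\hat\theta-\theta,z-\theta\rangle-\rho P^\circ=(\eta^TA\epsilon-\rho)-\mathbb E_*F(Q_\psi). \tag{15}$$
The first term has expected absolute value at most $CM^{-1/2}$.

Let $Q_1,\dots,Q_J$ be the net in Condition 3, with radius $\omega=M^{-1/2}/(1+T)$. With the convention $0/0=0$, define
$$U_1=\max_l\frac{|\eta^TAQ_l\tilde\theta|}{|AQ_l\tilde\theta|},\qquad U_2=\max_l\big|\eta^TAQ_l\epsilon-\rho\operatorname{tr}(AQ_l)\big| .$$
The maximal inequality gives $\mathbb EU_1^2\le C\log J$. Lemma 2 and $\log J\le M$ give $\mathbb EU_2\le C\gamma$. If $Q_l$ is nearest to $Q_\psi$, then
$$|F(Q_\psi)|\le U_2+U_1|AQ_l\tilde\theta|+\omega\big(\kappa|\eta||x|/M+b\big),$$
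$$|AQ_l\tilde\theta|\le\sqrt{\kappa/M}\,|A^{1/2}Q_\psi x|+(\kappa/M)(\omega|x|+|\epsilon|).$$
Because $Q_\psi x$ is the conditional mean of the standardized residual, Jensen's inequality gives $\mathbb E_*|A^{1/2}Q_\psi x|\le\sqrt D$. Also, $\mathbb E|x|^2=M(1+T^2)$, $\mathbb E|\epsilon|^2=M$ and $\mathbb E|\eta|^2\le b^2M$. By Cauchy–Schwarz, (15) has expected absolute value at most $C\gamma(1+\sqrt{\mathbb ED})$.

The same bound holds with $z=y$ and $\rho=1$. Substituting both bounds into (12), and using (9) and $D^\circ=R+P^\circ$, gives the two expansions.

Under Condition 2, the bound on $\mathbb E|D^\circ-1|$ follows from (4). Moreover, $\sum_iq_i\operatorname{cov}(\hat\theta_i,y_i)$ equals $\mathbb EP+O(\delta)$ by (1), and equals $\mathbb EP^\circ+O(\gamma)$ by (15). Hence $\mathbb E\Omega\le C(\delta+\gamma)$. ∎

*Proof of (8).* In operator norm, $Q_\psi$ is Lipschitz in $\psi_1$ with constant $1/\min_iV_i$, and $0\preceq Q_\psi\preceq(\max_iV_i/\psi_1)I$. A grid of $C\omega^{-2}\max_iV_i/\min_iV_i$ values of $\psi_1$ therefore gives accuracy $\omega/2$.

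For fixed $\psi_1$, the matrix $Q_\psi$ decreases with $\psi_2$ in the positive semidefinite order. Operator distances are then bounded by differences of traces. These traces lie in $[0,M]$, so $2M/\omega+1$ values of $\psi_2$ give accuracy $\omega/2$. Multiplying the two counts proves (8). ∎
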